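# One Short Trajectory Replaces the Model: Infinite-Horizon Safety up to a Constant Factor for Compact Families of Incrementally Stabilizable Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-trajectory methods for nonlinear safety control usually require a data matrix of full row rank, and their robustness degrades with its least singular value. We remove this requirement for compact analytic families of discrete-time plants that share an equilibrium and are incrementally stabilizable on the operating region. With $n$ states and a dictionary of $N$ functions, we apply $N+n$ random inputs, starting at the equilibrium, under adversarial disturbances of size $\sigma$. With any prescribed confidence, every controller that keeps one data-consistent plant safe forever against disturbances of size $C\sigma$ then keeps all of them safe against disturbances of size $\sigma$. The initial states must be reachable from the equilibrium, in any number of steps. The constant $C$ is not explicit. It depends on the family, the region, the experiment and the confidence, but not on the plant, $\sigma$ or the unsafe set. A longer deterministic input, whose length is of optimal order in the worst case, gives the guarantee with certainty and also handles nonlinearly parametrized plants. We show that the stabilizability assumption cannot be dropped.

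## 1 Introduction

Safety-critical plants are often nonlinear and only partly known, and experiments on them are costly. It is therefore attractive to design a safety controller from one short trajectory. Samari and Lavaei [1] did so for plants $x^+=Af(x,u)$, where $A$ is unknown and the dictionary $f$ may contain irrelevant terms. Their method uses exact data and a data matrix $M$ of full row rank, and it certifies a finite horizon. They leave bounded disturbances and infinite horizons open.

Behind both questions lies a more basic one: *how much is lost by having one short noisy trajectory instead of the model?* The usual answer is a model error of order $\sigma/s_{\min}(M)$, where $\sigma$ bounds the disturbance and $s_{\min}$ is the least singular value. A large dictionary or a weakly coupled state makes this bound huge or infinite. We show that, under incremental stabilizability, the error relevant to safety is of order $\sigma$, however ill-conditioned $M$ is.

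**State-of-the-art.** For linear systems, the fundamental lemma [2] produces the rank condition. It has a robust version for controllable plants [3] and an exact version for uncontrollable ones [4]. The informativity framework [5] shows that control need not require identification.

For nonlinear systems, a rank condition is commonly assumed [1, 6, 7]. Inputs that enforce one are known near an equilibrium or for structured classes [8, 9]. Analytic dictionaries can be identified when random process noise excites the state [10], and exact one-shot identifiability obeys a zero–one law [11]. Sontag [12] proved that $2q+1$ separate exact experiments distinguish whatever can be distinguished in an analytic family with $q$ parameters. These results do not give a noise bound that stays uniform as the plant loses identifiability.

Closest in spirit is the work of Peregudin and Dinh [13]. For robust stabilization of controllable *linear* plants under a spectral condition, they show that the shortest experiments tolerate a fixed fraction of the noise that any experiment tolerates. We obtain a constant-factor comparison for nonlinear plants, with the exact model as the benchmark. The objectives and hypotheses differ, and neither result contains the other.

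**Primary contributions.** All results concern compact analytic families and experiments started at a common equilibrium.

1. One trajectory represents every sample of all experiments of bounded length and amplitude, with coefficients bounded uniformly over the family. No controllability or stabilizability is needed, and the trajectory lengths are exactly optimal for general analytic outputs (Theorem 1).
2. Under incremental stabilizability, data-consistent plants agree to $O(\sigma)$ along runs of *any duration* that start at the equilibrium and stay in the operating region (Theorem 2).
3. Under the same assumption and for reachable initial sets, infinite-horizon safety design from data loses only a constant factor in the disturbance bound (Theorem 3).

We borrow the idea of normalizing a degenerate family through its ideal of coefficients, as in Bautin-type inequalities [14] and singular learning theory [15]. Our dimension arguments descend from [12, 16]. Two further steps drive the proofs. The normalized responses retain enough dynamical structure for one short trajectory to span them. Feedback tracking with *complex* parameters then bounds them independently of time.

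**Organization.** Section 2 states the problem. Section 3 develops the data-based representation, and Section 4 proves the safety guarantees. Section 5 gives case studies, and Section 6 concludes.

## 2 General Nonlinear Framework

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, and "analytic" means real-analytic. A *word* is a finite sequence of vectors in $\mathbb R^m$, and $(a,b)$ denotes concatenation.

We use three standard facts about subanalytic sets, a class that includes all semialgebraic sets.

* **(F1)** A compact subanalytic set of dimension $q$ is the image of a compact analytic manifold of dimension $q$ under an analytic map [17, Theorem 0.1].
* **(F2)** Take finitely many nonzero analytic functions on a connected analytic manifold. There is a proper surjective analytic map onto it, from a manifold of the same dimension, under which their pullbacks are locally monomials times nonvanishing functions. The monomials can be taken totally ordered by divisibility [17, Section 4].
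* **(F3)** A compact subanalytic set is a finite union of cylindrical cells, for any order of the coordinates [18]. In a cell, each coordinate is either *fixed* as a continuous function of the earlier ones, or *free* in an open interval with continuous endpoints. The cell's dimension is its number of free coordinates. Projections of the set are compact and subanalytic, and have no larger dimension.

### 2.2 Discrete-Time General Nonlinear Systems

**Definition 1 (Analytic Family).** An analytic family consists of the plants
$$x^+=F(x,u,\theta)+d,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad\theta\in\Theta,$$
where $d$ is a disturbance and $\Theta$ is compact and subanalytic of dimension $q$. The map $F$ is analytic for all $(x,u)$ and all $\theta$ near $\Theta$, and $F(0,0,\theta)=0$ on $\Theta$.

It is a *dictionary family* if $\theta=A\in\mathbb R^{n\times N}$ and $F=Af(x,u)$ for a known analytic $f$.

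The operating region is $\mathcal Z=\mathcal X\times U$, where $\mathcal X$ and $U$ are compact neighborhoods of the origin. A *$\delta$-run* of $\theta$ is a sequence $(x_t,u_t)_{t=0}^H$ in $\mathcal Z$ such that
$$|x_0|\le\delta,\qquad |x_{t+1}-F(x_t,u_t,\theta)|\le\delta\quad(t<H).$$
Let $\mathcal R_\delta(\theta)$ be the set of pairs that occur in $\delta$-runs of any length.

**Assumption 1 (Incremental Stabilizability).** There exist $\lambda\in(0,1)$, a continuous $P(x,\theta)\succ0$ on $\mathbb R^n\times\Theta$, and a bounded $K(x,u,\theta)$ such that, on $\mathcal Z\times\Theta$,
$$J^\top P\big(F(x,u,\theta),\theta\big)J\preceq\lambda^2P(x,\theta),\qquad J:=\partial_xF+\partial_uF\,K.$$

**Remark 1 (Scope).** This is a discrete-time control contraction metric, cf. [19]. Neither $P$ nor $K$ has to be known, and both may depend on the plant. Unstable plants and uncontrollable stable modes are allowed. If all linearizations at the origin are stabilizable, the assumption holds on a small enough $\mathcal Z$, by continuity of the Riccati solution.

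### 2.3 Safety Controllers and Data

Fix an unsafe set $\mathcal X_1\subset\mathcal X$ and an initial set $\mathcal X_{\rm o}\subset\mathcal X\setminus\mathcal X_1$. A controller is any causal map from state histories to $U$, so dynamic controllers are included.

**Definition 2 (Safety and CBC).** A controller is *$\delta$-safe* for $\theta$ if all closed-loop trajectories from $\mathcal X_{\rm o}$ with $|d_t|\le\delta$ stay in $\mathcal X\setminus\mathcal X_1$ forever.

A function $B:\mathbb R^n\to\mathbb R$ is a *$\delta$-robust control barrier certificate* (CBC) for $\theta$ if:

* $\mathcal X_{\rm o}\subset\{B\le0\}\subset\mathcal X\setminus\mathcal X_1$;
* whenever $B(x)\le0$, some $u\in U$ gives $B(F(x,u,\theta)+d)\le0$ for all $|d|\le\delta$.

We impose no regularity on $B$. A CBC yields a safe controller. Conversely, a safe controller yields a CBC, namely the indicator of the complement of its closed-loop reachable set.

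The data are inputs $\mathbf u=(u_0,\dots,u_{T-1})$ and states $\tilde x_0,\dots,\tilde x_T$ of the true plant $\theta$, with
$$|\tilde x_0|\le\sigma,\qquad|\tilde x_{t+1}-F(\tilde x_t,u_t,\theta)|\le\sigma\quad(t<T).\tag{1}$$
Let $\Sigma\subset\Theta$ be the set of all parameters for which the data satisfy (1).

> **Problem 1.** Find a short experiment and one constant $C$, valid for the whole family and every $\sigma$, such that any controller that is $C\sigma$-safe for one member of $\Sigma$ is $\sigma$-safe for all of them.

## 3 Data-Based Representation without a Rank Condition

This section does not use Assumption 1. Let $h(x,u,\theta)\in\mathbb R^N$ be an output that is analytic on the same domain as $F$, for instance $h=f$.

For a word $w=(u_0,\dots,u_t)$, put $y(w,\theta)=h(x_t,u_t,\theta)$, evaluated along the undisturbed trajectory from $x_0=0$. The nominal data matrix is
$$M(\mathbf u,\theta)=\big[\,y((u_0),\theta)\;\;y((u_0,u_1),\theta)\;\cdots\;y(\mathbf u,\theta)\,\big].$$
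The span of $y(\cdot,\theta)$ can lose dimension as $\theta$ varies, so compactness alone does not bound the coefficients in a representation $y=Mg$. We first isolate two properties of $y$ that survive normalization.

### 3.1 Responses

**Definition 3 (Response).** A *response* is a map $e$ from nonempty words to $\mathbb R^r$, analytic on words of each length, with $e(0,w)=e(w)$.

It has *order at most $n$* if, for all nonempty words $b^1,\dots,b^l$, the map
$$a\mapsto\big(e(a,b^1),\dots,e(a,b^l)\big)$$
has Jacobian rank at most $n$ on words $a$ of each fixed length.

Each $y(\cdot,\theta)$ is a response of order at most $n$, because the origin is an equilibrium and a prefix acts only through the state. Linear images inherit both properties.

Let $E(w)$ be the matrix whose columns are the values of $e$ on the nonempty prefixes of $w$. Let $\rho_k$ be its maximal rank over words of length $k$, with $\rho_0=0$. Let $V_k$ be the span of the values of $e$ on words of length $k+1$. Then $V_k\subset V_{k+1}$.

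**Lemma 1 (Rank Growth).** *Every response satisfies $\rho_{k+1}=\min\{\rho_k+1,\dim V_k\}$.*

*Proof.* The upper bound is clear. It remains to show that $\rho_{k+1}=\rho_k=\rho$ implies $\dim V_k\le\rho$.

Let $\mathcal O$ be the open dense set of words of length $k$ on which $E$ has rank $\rho$. For a word $a$ of length $i\le k$, let $S(a)$ be the span of the columns of all $E(a,b)$, where $b$ has length $k+1-i$. We prove $\dim S(a)\le\rho$ by downward induction on $i$. This is a closed condition on $a$, so it suffices to check it on a dense set.

For $i=k$ and $a\in\mathcal O$, no further input raises the rank. Hence $S(a)=\operatorname{im}E(a)$.

Assume the claim for some $i\ge1$, and let $a$ be a prefix of length $i-1$ of a word in $\mathcal O$. By analyticity, $(a,b)\in\mathcal O$ for a dense set of $b$. The identity $e(0,w)=e(w)$ gives $\operatorname{im}E(a,b)\subset S(0,a)$. For these $b$ the two spaces are equal, since $\dim S(0,a)\le\rho$. Thus
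$$\operatorname{im}E(a,b,v)=\operatorname{im}E(a,b)=S(0,a)\qquad\text{for all }v\in\mathbb R^m.$$
Continuity in $b$ gives $S(a)\subset S(0,a)$, which completes the step. For the empty word, $S=V_k$. ∎

**Lemma 2 (Saturation).** *If $e$ has order at most $n$, then $V_k=V_n$ for all $k\ge n$.*

*Proof.* Suppose that $c$ annihilates $V_{\tau-1}$ and $c^\top e(v_0,\dots,v_\tau)\ne0$. We show $\tau\le n$.

For $1\le i\le\tau$, put $g_i(a)=c^\top e(a,v_i,\dots,v_\tau)$. Then $g_i(0,a)=g_i(a)$. Moreover, $g_i$ vanishes identically on words of length $i-1$, but not on words of length $i$.

We claim that $(g_1,\dots,g_i)$ has Jacobian rank $i$ at some word of length $i$. This is vacuous for $i=0$. Suppose that $\mathbf g=(g_1,\dots,g_{i-1})$ has rank $i-1$ at a word $a^*$ of length $i-1$. Near $(0,a^*)$, the map $\mathbf g$ is a submersion, and so is its restriction to the slice where the first input is zero.

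If the claim failed for $i$, the rank theorem would give $g_i=\varphi\circ\mathbf g$ near $(0,a^*)$. Since $g_i=0$ on the slice, $\varphi$ would vanish near $\mathbf g(a^*)$. Then $g_i$ would vanish on an open set of words of length $i$, hence on all of them, a contradiction.

Taking $i=\tau$ and using the order bound gives $\tau\le n$. ∎

**Lemma 3 (Normalized Responses).** *Let $Q=[-1,1]^q$. There are finitely many analytic maps $\pi:(-2,2)^q\to\Theta$, called charts, whose images $\pi(Q)$ cover $\Theta$. Each chart has an integer $r\le N$, words $w^1,\dots,w^r$, and a jointly analytic map $e(w,\xi)\in\mathbb R^r$ such that:*

*(a) $y(w,\pi(\xi))=G(\xi)e(w,\xi)$, where $G(\xi)=[\,y(w^1,\pi(\xi))\cdots y(w^r,\pi(\xi))\,]$.*

*(b) For every $\xi$, the map $e(\cdot,\xi)$ is a response of order at most $n$ whose values span $\mathbb R^r$.*

*(c) The maps $\pi$ and $G$ extend holomorphically near the closed polydisc of radius $2$. There, some $r\times r$ submatrix $G_0$ has $\det G_0=\xi^\alpha\gamma(\xi)$, with $\gamma$ holomorphic and nowhere zero.*

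*Proof.* By (F1), we may assume that $\Theta$ is a compact connected manifold. Let $r$ be the largest dimension of $\operatorname{span}y(\cdot,\theta)$. If $r=0$, take $G$ and $e$ empty.

Otherwise fix $\theta_0$, and consider all $r\times r$ minors of all matrices with columns $y(w,\cdot)$. Analytic germs form a Noetherian ring, so finitely many nonzero minors generate the ideal of all these germs at $\theta_0$. Apply (F2) to them.

At each point above $\theta_0$, one minor equals $\xi^\alpha\gamma(\xi)$ in centered coordinates and divides the germ of every other minor. Its columns and rows define $G$ and $G_0$. Shrinking and rescaling the coordinates gives (c).

Divisibility by $\xi^\alpha$ means that the derivatives $\partial_{\xi_i}^j$, $j<\alpha_i$, vanish on $\{\xi_i=0\}$. By analytic continuation, it therefore holds throughout the chart. Let $y_0$ consist of the rows of $y$ used in $G_0$. Cramer's rule shows that $e=G_0^{-1}y_0$ extends analytically in $(w,\xi)$ to the whole chart.

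Where $\det G_0\ne0$, maximality of $r$ gives (a). There $e(\cdot,\xi)$ is a linear image of $y(\cdot,\pi(\xi))$, so it is a response of order at most $n$. Also, $e(w^i,\xi)$ is the $i$-th unit vector. These properties are identities among values of $e$ and its Jacobian minors, so they extend to every $\xi$ by continuity.

Finitely many cubes $(-1,1)^q$ cover the compact fiber above $\theta_0$. By properness and surjectivity, their images cover a neighborhood of $\theta_0$. Compactness of $\Theta$ finishes the proof. ∎

### 3.2 Probabilistic and Deterministic Experiments

Let $\mathbf u(s)$ be the word of length $T$ whose $mT$ scalar entries are $2^{-s},3^{-s},5^{-s},\dots$, with consecutive primes as bases.

**Theorem 1 (Uniform Data-Based Representation).** *Let $\mathcal W$ be a set of nonempty words of bounded length and amplitude. Consider the property*
$$\forall w\in\mathcal W\;\;\exists g:\qquad y(w,\theta)=M(\mathbf u,\theta)g,\qquad|g|\le C.\tag{2}$$

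*(i) Let $T=N+n$ and $\beta\in(0,1)$, and draw $\mathbf u$ from an absolutely continuous distribution $\mu$ on $U^T$. There is $C$ such that, for each $\theta\in\Theta$, (2) holds with probability at least $1-\beta$.*

*(ii) Let $T=N+n+q(n+1)$. For each sufficiently large $s$, there is $C$ such that (2) holds with $\mathbf u=\mathbf u(s)$ for all $\theta\in\Theta$.*

*Proof.* It suffices to treat one chart with $r\ge1$. We have $M=GE(\mathbf u,\xi)$, and $e$ is bounded on $\mathcal W\times Q$. Thus we only need a positive lower bound on
$$\kappa(\mathbf u,\xi):=\lambda_{\min}(EE^\top)^{1/2}.$$
We can then solve $Eg=e(w,\xi)$ with bounded $g$ and multiply by $G$.

Fix $\xi$ and a subspace $W\subset\mathbb R^r$. Apply Lemmas 1 and 2 to $e(\cdot,\xi)$ modulo $W$. For each $\ell$, they give a word $b$ of length $\ell$ with
$$\dim\big(W+\operatorname{im}E(b,\xi)\big)\ge\min\{r,\;\dim W+\ell-n\}.\tag{3}$$

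*Part (i).* By (3) and analyticity, $\kappa(\cdot,\xi)>0$ almost everywhere for each $\xi$. Suppose that there were $\xi_j\in Q$ with $\mu\{\kappa(\cdot,\xi_j)<1/j\}>\beta$ for all $j$. Along a convergent subsequence of $(\xi_j)$, the indicators of these events tend to zero almost everywhere. This contradicts dominated convergence.

*Part (ii), Step 1: small prefixes do no harm.* Let $E(b\mid a,\xi)$ consist of the last $\ell$ columns of $E((a,b),\xi)$. It equals $E(b,\xi)$ when $a$ is a zero word.

For fixed $b$, inequality (3) for this matrix is an open condition on $(\xi,W,a)$. Both $Q$ and the Grassmannians are compact. Hence there is $\varepsilon>0$ such that, for all $\xi\in Q$, all $W$, all $\ell\le T$, and all $a$ of length at most $T$ with entries in $[-\varepsilon,\varepsilon]$, some $b$ satisfies the inequality. By analyticity, a dense set of $b$ does.

*Step 2: bad inputs have smaller dimension.* Consider
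$$Z=\{(\xi,\mathbf u)\in Q\times[-\varepsilon,\varepsilon]^{mT}:\operatorname{rank}E(\mathbf u,\xi)<r\}.$$
Decompose $Z$ by (F3), in the order $\xi,u_0,\dots,u_{T-1}$. Suppose that a cell has dimension at least $mT$. It then has at most $q$ fixed coordinates. The times at which all input coordinates are free therefore form at most $q+1$ intervals, of total length at least $T-q$.

Construct a point of this cell from left to right. On a free interval of length $\ell$, the admissible continuations form a nonempty open set. Apply Step 1 with $W$ the span of the earlier columns. It provides an admissible continuation that either raises the rank by at least $\ell-n$ or brings it to $r$. The final rank is at least
$$\min\{r,\;T-q-n(q+1)\}=\min\{r,N\}=r,$$
which contradicts membership in $Z$. So the projection $Z'$ of $Z$ to input space is compact and subanalytic, with $\dim Z'<mT$.

*Step 3: $\mathbf u(s)$ avoids $Z'$.* Apply (F1) to $Z'$. Discard the components on which an input coordinate vanishes identically, since their images miss $\mathbf u(s)$. Apply (F2) to the input coordinates on the remaining components.

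We obtain finitely many compact patches. On each, the $mT$ input coordinates are nonvanishing functions times monomials in fewer than $mT$ variables. Their exponent vectors are linearly dependent. Hence, for some nonzero $k\in\mathbb Z^{mT}$, the quantity $|\mathbf u^k|$ is bounded above and away from zero wherever all coordinates are nonzero.

However, $\mathbf u(s)^k=(2^{k_1}3^{k_2}\cdots)^{-s}$ tends to $0$ or $\infty$, by unique factorization. So for large $s$, the word $\mathbf u(s)$ lies in $[-\varepsilon,\varepsilon]^{mT}\setminus Z'$. The continuous function $\kappa(\mathbf u(s),\cdot)$ then has a positive minimum on $Q$. ∎

**Remark 2 (Both Lengths Are Optimal).** Take $m=1$, $U=[-1,1]$, $\Theta=[-1,1]^q$ and $p_\theta(u)=u\prod_{j=1}^q(u-\theta_j)$. Consider
$$x_1^+=p_\theta(u),\qquad x_{i+1}^+=x_i,\qquad h=x_1\cdots x_n\,p_\theta(u)\,(1,u,\dots,u^{N-1})^\top.$$
The values of $y(\cdot,\theta)$ span $\mathbb R^N$ for every $\theta$. The first $n$ columns of $M$ always vanish, so (i) needs $N+n$ samples. For a fixed input, choosing $\theta_j=u_{j(n+1)-1}$ whenever this entry exists makes all columns with $t<n+q(n+1)$ vanish. So (ii) needs $N+n+q(n+1)$ samples.

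## 4 Data-Driven Design of Infinite-Horizon Safety Controllers

The constant in Theorem 1 depends on the lengths of the words in $\mathcal W$. The next lemma removes this dependence. A real tracking argument would only bound $y=Ge$. To bound $e$ where $G$ degenerates, we track with complex parameters and use the maximum principle.

**Lemma 4 (Horizon-Free Representation).** *Under Assumption 1, there is $C$ with the following property. For every chart, $\xi_0\in Q$, $\delta\ge0$ and $(x,u)\in\mathcal R_\delta(\pi(\xi_0))$, some $\bar e\in\mathbb R^r$ satisfies*
$$|\bar e|\le C,\qquad\big|h(x,u,\pi(\xi_0))-G(\xi_0)\bar e\big|\le C\delta.$$

*Proof.* We may assume that $\delta$ is below a fixed threshold, since otherwise $\bar e=0$ works. Put $\theta_0=\pi(\xi_0)$, and let $(x_t,u_t)_{t\le H}$ be a $\delta$-run ending at $(x,u)$. All constants below are independent of this run, $H$ and $\xi_0$.

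*Step 1: complex tracking.* The maps $F$ and $h$ extend holomorphically to a complex neighborhood of the compact set $\mathcal Z\times\Theta$. For complex $\vartheta$ near $\theta_0$, define
$$z_0=0,\qquad v_t=u_t+K(x_t,u_t,\theta_0)(z_t-x_t),\qquad z_{t+1}=F(z_t,v_t,\vartheta).$$
Let $a_t$ be the norm of $z_t-x_t$ in the Hermitian form $P(x_t,\theta_0)$, and let $\eta=|\vartheta-\theta_0|+\delta$.

Fix $\lambda'\in(\lambda,1)$. For small $\delta$, uniform continuity gives
$$P(x_{t+1},\theta_0)\preceq(\lambda'/\lambda)^2\,P\big(F(x_t,u_t,\theta_0),\theta_0\big).$$
Assumption 1 and Taylor's formula then yield
$$a_0\le c\eta,\qquad a_{t+1}\le\lambda'a_t+c(a_t^2+\eta),$$
as long as $a_t$ and $\eta$ are below a fixed threshold.

Put $c'=2c/(1-\lambda')$. For small $\eta$ we have $cc'\eta\le(1-\lambda')/2$, and induction gives $a_t\le c'\eta$ for all $t\le H$. In particular, the recursion stays in the domain of holomorphy. Therefore
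$$\phi(\xi):=h(z_H,v_H,\vartheta)\big|_{\vartheta=\pi(\xi)}$$
is holomorphic and uniformly bounded on the open polydisc $D$ centered at $\xi_0$ with a fixed radius $\varrho\in(0,1)$. Moreover,
$$|\phi(\xi_0)-h(x,u,\theta_0)|=O(\delta).\tag{4}$$

*Step 2: division.* For real $\xi\in D$, the word $v(\xi)=(v_0,\dots,v_H)$ is real, and $\phi(\xi)=y(v(\xi),\pi(\xi))$. Lemma 3(a) gives $\phi=G\psi$, where $\psi(\xi)=e(v(\xi),\xi)$ is analytic. If $r=0$, we are done by (4).

Otherwise let $\phi_0$ consist of the rows of $\phi$ used in $G_0$. For real $\xi\in D$,
$$\xi^\alpha\psi=\gamma^{-1}\operatorname{adj}(G_0)\phi_0=:\chi.$$
The map $\chi$ is holomorphic and uniformly bounded on $D$.

Since $\xi_0$ is real, any hyperplane $\{\xi_i=0\}$ that meets $D$ also meets its real part. There the derivatives $\partial_{\xi_i}^j\chi$, $j<\alpha_i$, vanish. They therefore vanish on the whole intersection with $D$. Hence $\psi=\chi/\xi^\alpha$ extends holomorphically to $D$.

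For each $i$, choose $\varrho_i\in\{\varrho/4,3\varrho/4\}$ at distance at least $\varrho/4$ from $|\xi_{0,i}|$. On the torus $|\xi_i-\xi_{0,i}|=\varrho_i$, every coordinate satisfies $|\xi_i|\ge\varrho/4$. The maximum principle gives
$$|\psi(\xi_0)|\le(4/\varrho)^{\alpha_1+\dots+\alpha_q}\sup_D|\chi|.$$
Take $\bar e=\psi(\xi_0)$ and use (4). ∎

We now turn to noisy data, collected in one of three experiments.

| Experiment | Family | Input | Length $T$ |
|---|---|---|---|
| (R) | dictionary | random, as in Theorem 1(i) | $N+n$ |
| (D) | dictionary | $\mathbf u(s)$, with $s$ large enough | $N+n+q(n+1)$ |
| (G) | any analytic family | $\mathbf u(s)$, with $s$ large enough | $2n+2q(n+1)$ |

For (R), the following conclusions hold for each true plant with probability at least $1-\beta$. The favorable event depends only on the plant and the input, so the disturbances may be chosen with knowledge of both. For (D) and (G), the conclusions hold with certainty.

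**Theorem 2 (Agreement over Unbounded Horizons).** *Let Assumption 1 hold, and use experiment (R), (D) or (G). There is $C$, depending only on the family, $\mathcal Z$, and either $(\mu,\beta)$ or $s$, such that the following holds. For all $\sigma,\delta\ge0$, all data satisfying (1), and all $\theta',\theta''\in\Sigma$,*
$$\big|F(x,u,\theta')-F(x,u,\theta'')\big|\le C(\sigma+\delta)\qquad\text{on }\mathcal R_\delta(\theta').\tag{5}$$

*Proof.* Since $F$ is bounded on $\mathcal Z\times\Theta$, we may assume $\sigma\le1$. The data then lie in a fixed compact set. As $T$ is fixed, Lipschitz continuity puts them within $O(\sigma)$ of the undisturbed trajectory of any member of $\Sigma$.

*Experiments (R) and (D).* Take $h=f$, and let $A$ be the true matrix. Let $\mathcal W$ be the finite set of the words $w^i$ of all charts, together with their nonempty prefixes.

For $A'\in\Sigma$, we have $|(A'-A)f(\tilde x_t,u_t)|\le2\sigma$, so $(A'-A)M(\mathbf u,A)=O(\sigma)$. Theorem 1 gives
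$$(A'-A)y(w,A)=O(\sigma)\qquad(w\in\mathcal W).\tag{6}$$
The states of the two plants after the word $w$ differ by
$$A'\big(y(w,A')-y(w,A)\big)+(A'-A)y(w,A).$$
Induction on the length of $w$ therefore gives $y(w,A')-y(w,A)=O(\sigma)$ on $\mathcal W$.

Combine this with (6) for both $A'$ and $A''\in\Sigma$. We obtain $(A'-A'')y(w,A')=O(\sigma)$ on $\mathcal W$. Writing $A'=\pi(\xi')$ with $\xi'\in Q$, this implies $(A'-A'')G(\xi')=O(\sigma)$.

On $\mathcal R_\delta(A')$, Lemma 4 gives $f(x,u)=G(\xi')\bar e+O(\delta)$ with bounded $\bar e$. Multiplying by $A'-A''$ proves (5).

*Experiment (G).* Consider the family with parameter $(\theta',\theta'')\in\Theta\times\Theta$, dynamics $F(\cdot,\cdot,\theta')$, and output
$$h=F(\cdot,\cdot,\theta')-F(\cdot,\cdot,\theta'').$$
It has $n$ outputs and parameter dimension $2q$, and it satisfies Assumption 1. For $\theta',\theta''\in\Sigma$, its nominal data matrix is $O(\sigma)$. By Theorem 1(ii), so is its matrix $G$. Lemma 4 now gives (5). ∎

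Our main result follows.

**Theorem 3 (One Trajectory Replaces the Model).** *In the setting of Theorem 2, put $C_*=1+2C+2C^2$. Suppose that every state in $\mathcal X_{\rm o}$ occurs in some $\sigma$-run of the true plant, of any length. Then, for all $\theta',\theta''\in\Sigma$ and $\delta\ge\sigma$, every controller that is $C_*\delta$-safe for $\theta''$ is $\delta$-safe for $\theta'$. In particular:*

*(a) Every $C_*\sigma$-safe controller for the true plant is $\sigma$-safe for all plants consistent with the data.*

*(b) For any $\hat\theta\in\Sigma$, the controller given by any $C_*\sigma$-robust CBC for $\hat\theta$ is $\sigma$-safe for the true plant.*

*(c) Such a CBC exists whenever the true plant admits a $C_*^2\sigma$-safe controller.*

*Proof.* Consider a closed-loop trajectory of $\theta'$ with $|d_t|\le\delta$, starting in $\mathcal X_{\rm o}$. For the analysis only, prepend a $\sigma$-run of the true plant that leads to its initial state. By (5), this prefix is a $(1+2C)\sigma$-run of $\theta'$.

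As long as the closed-loop states lie in $\mathcal X$, the state–input pairs thus belong to $\mathcal R_{(1+2C)\delta}(\theta')$. By (5) again, the next transition is also a transition of $\theta''$, with disturbance at most
$$\delta+C\big(\sigma+(1+2C)\delta\big)\le C_*\delta.$$
The controller is $C_*\delta$-safe for $\theta''$, so the next state lies in $\mathcal X\setminus\mathcal X_1$. Induction proves the first claim.

Parts (a) and (b) take $\delta=\sigma$. Part (c) takes $\delta=C_*\sigma$ and uses the converse noted after Definition 2. ∎

**Remark 3 (Use of the Constant).** A controller that is $\sigma$-safe for all of $\Sigma$ is always $\sigma$-safe for the true plant. Searching for one requires no knowledge of $C_*$, and part (a) says when one exists. The single-model design in (b) does require an upper bound on $C_*$.

**Remark 4 (Safe Data Collection).** The support of $\mu$ may lie arbitrarily close to zero, and $s$ may be arbitrarily large. For small $\sigma$, the experiment can thus be kept in any prescribed neighborhood of the origin, possibly at the cost of a larger constant.

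## 5 Case Studies

The three examples below are worked out analytically.

**First Case Study (Failure of the Rank Condition).** Consider
$$\begin{aligned}x_1^+&=a_1x_1+a_2\sin x_2+2u+a_3\sin u,\\ x_2^+&=a_4x_2+a_5x_1+a_6\ln(1+x_1^2),\end{aligned}$$
with $|a_1|,|a_2|\le2$, $|a_4|\le\frac12$, and $|a_3|,|a_5|,|a_6|\le1$. Here $n=2$ and $N=q=6$. The family includes unstable plants that are not affine in the input.

The gain $K=-(a_1,\;a_2\cos x_2)/(2+a_3\cos u)$ cancels the first row of $J$. The second row is $(b,a_4)$ with $|b|\le2$. Since
$$(b\eta_1+a_4\eta_2)^2\le\tfrac12(16\eta_1^2+\eta_2^2),$$
Assumption 1 holds on every $\mathcal Z$, with $P=\operatorname{diag}(16,1)$ and $\lambda^2=\frac12$.

Put $\epsilon=|a_5|+|a_6|$. In any fixed undisturbed experiment, $x_2=O(\epsilon)$, so $x_2-\sin x_2=O(\epsilon^3)$ and $s_{\min}(M)=O(\epsilon^3)$. The rank-based error bound is therefore at least of order $\sigma/\epsilon^3$, and it is infinite at $\epsilon=0$. Theorem 3 applies with one constant for all $\epsilon$, using $8$ random or $26$ deterministic inputs.

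**Second Case Study (Necessary Length).** The family $x^+=\sum_{i=1}^Na_iu^i$, $|a_i|\le1$, shows that (5) can require $N$ samples from any experiment. So (R) is within $n$ samples of the worst-case optimum.

For fixed inputs, take $k,D\ge2$ and the plant with $n=2k+1$ states
$$z_j^+=p_j(u)\;\;(j\le k),\qquad\omega_1^+=\prod_{j=1}^kz_j,\qquad\omega_{i+1}^+=\omega_i\;\;(i<k),\qquad\nu^+=b\prod_{i=1}^k\omega_i.$$
Each $p_j$ has degree at most $D$ and no constant term. Its coefficients and $b$ range over $[-1,1]$, so $q=kD+1$. The dictionary consists of the states, $u,\dots,u^D$, and the two products. The state Jacobian is strictly triangular, so Assumption 1 holds with $K=0$ and a diagonal metric.

Fix any input of length $T\le k^2(D-1)$, and pad it with zeros. Choose nonzero $p_j$ such that each of the values $u_{lk-1}$, $1\le l\le k(D-1)$, is a root of some $p_j$. Then $\prod_i\omega_i$ vanishes throughout the experiment, so the exact data do not depend on $b$.

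This product does not vanish on all of $\mathcal R_0$, as small generic inputs show. Hence (5) fails for $\sigma=\delta=0$. Since $k^2(D-1)$ is of order $nq$, the lengths of (D) and (G) are of optimal order in the worst case.

**Third Case Study (Need for Stabilizability).** Consider $x^+=x+\epsilon u+ax^2$ with $(\epsilon,a)\in[0,1]^2$. Let $\mathcal X=U=[-1,1]$, $\mathcal X_1=\emptyset$ and $\mathcal X_{\rm o}=\{\frac12\}$. Assumption 1 fails at $\epsilon=0$.

Let the true plant have $a=0$ and $0<\epsilon\le\frac18$. Its initial set is reachable, and $u=-x$ is $\epsilon$-safe. Every undisturbed experiment of length $T$ has $|x|\le T\epsilon$, so the plant $(\epsilon,1)$ is consistent with the data at $\sigma=T^2\epsilon^2$.

That plant satisfies $x^+\ge x+\frac18$ for $x\ge\frac12$, so it has no safe controller. Theorem 3(a) would thus force $C_*>1/(T^2\epsilon)$. As $\epsilon\to0$, no experiment of fixed length achieves a uniform constant, even if it is repeated with resets.

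## 6 Conclusion and Discussion

For a compact, incrementally stabilizable analytic dictionary family, $N+n$ noisy samples from the equilibrium replace the exact model in infinite-horizon safety design from reachable initial sets. With any prescribed confidence, the loss is a constant factor in the disturbance bound, and no rank condition is needed. Longer deterministic experiments remove the confidence parameter and allow nonlinear parametrizations.

These results concern the information in the data, and they do not reduce the cost of model-based CBC synthesis. The constants and the threshold for $s$ come from resolution of singularities and compactness, and they may be very large. Explicit bounds for structured dictionaries remain open. So does an extension to families whose unstable modes become arbitrarily weakly actuated, which [13] covers for linear stabilization.
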